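# With Known Demand and Exponential Servers, Replication Is Within a Constant Factor of Every Scalar Linear Code in Mean Download Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much coding can reduce the time to download individual objects from a distributed storage system. Each server stores one object-sized symbol, each read serves one request, and requests arrive as Poisson processes with known rates. The access policy may be any non-anticipative policy with a steady state. For exponential service times, we prove that under every code and at every load, the reciprocals of the objects' mean download times sum to at most six times the spare service rate. Hence uncoded storage with the same cumulative service rate, suitably divided, is within a factor of six for every object. Our main result removes the need to divide the rate. For every scalar linear code on $n$ identical exponential servers, some replication scheme on the same $n$ servers, with Fork-Join access, has a mean download time at most 84 times as large. This determines the optimum over scalar linear codes and policies, up to an absolute constant, for all parameters. For service times that are new better than used in expectation, a similar comparison holds with an additive term proportional to the mean service time. An example shows that the comparison on the same servers fails for array codes.

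## I. Introduction

An erasure code gives a request several ways to reach an object. If three servers store $[a,\ b,\ a+b]$, a request for $a$ can avoid a congested first server by reading the other two. Availability codes provide many disjoint alternatives of this kind, and were proposed for frequently accessed data [2].

Aktaş, Kadhe, Soljanin and Sprintson [1] analyzed the download time of these codes under Fork-Join (FJ) access, which sends each request to all of its recovery groups. They found that MDS codes and replication tie in low traffic when the cumulative service rate is fixed. In their simulations at high load, replication was the fastest of four schemes. They closed by asking for the code and the redundancy strategy that jointly minimize download delay for given system parameters.

There is reason to expect a large gain from a better design. Suppose $k$ equally popular objects, with total request rate $\lambda$, share a cumulative service rate $C$. Replication creates $k$ separate queues and has mean download time $k/(C-\lambda)$. Fully pooled servers would achieve $1/(C-\lambda)$. Coded servers can move work between queues, and a little flexibility changes the order of the delay in other queuing systems [7]. Coding might also overcome the indivisibility of servers, since replication can leave one object nearly unstable while the servers of another are nearly idle.

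We show that, for scalar linear codes and known request rates, these two effects together are worth at most a constant factor.

**Contributions and organization of the paper:** We use the storage, arrival and service models of [1], but allow every non-anticipative access policy that has a steady state. Service times are exponential in the first two results below.

1. For every code, linear or not, the download times $T_i$ of the objects satisfy
$$\sum_{i=1}^k \frac1{\mathbb E[T_i]}\le 6\,(C-\lambda)$$
at every load (Theorem 2). For uncoded storage the left side equals $C-\lambda$.

2. For every scalar linear code on $n$ identical servers, replication with FJ access on the same servers is within a factor of 84 in mean download time (Theorem 3). The numbers of replicas are chosen according to the request rates. No extra server or extra speed is used, so the result holds arbitrarily close to instability. It answers the design question of [1], for the class of codes considered there, up to an absolute constant.

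3. For service times that are new better than used in expectation, including shifted exponential ones, a version of the second result holds with a factor of 89 and an additive term of 37 mean service times (Theorem 4).

The proofs do not require solving a Fork-Join queue. A request served through coding consumes at least two reads, so such requests occur at a rate no larger than the spare service rate. We show that this is too little to keep the queues short. For linear codes, the same argument applies in every quotient of the message space. We use it repeatedly to find a group of objects that has enough servers of its own, convert that group to replication, and pass to the next quotient.

**Related work:** The analyses in [1], [3] treat specific codes and policies. Download of an entire MDS-coded file is studied in [4], and optimal scheduling for that problem in [5]. The closest work in the queuing regime is by Choudhury, Wang and Joshi [6]. They show that a few coded servers can greatly reduce response time under skewed traffic, relative to a replication layout that is fixed in advance. By Theorem 3, at most a constant factor remains if the layout is matched to the traffic and accessed by FJ.

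The literature on service rate regions [8] concerns stability rather than delay. In particular, [9], [10] ask how many servers are needed to support a given set of demand vectors. Corollary 2 gives the exact answer for a single vector with positive entries.

The low-traffic problem on identical servers is equivalent to the random access problem of DNA storage. There, some object always needs at least $(k+1)/2$ random reads in expectation, and some codes need fewer than the $k$ reads of uncoded storage [11], [12]. Our low-traffic bound adapts the entropy argument for priority encoding transmission [13]. We know of no earlier lower bound that holds for all codes and policies and has the correct order at all loads.

Section II gives the model, and Section III treats low traffic. Section IV states the results for the queuing regime. Section V develops the tools, and Section VI contains the proofs. Section VII treats non-exponential service times.

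## II. System Model

**Data Storage Model:** The objects $f_1,\dots,f_k$ are symbols from an alphabet of size $q\ge2$. Server $j\in\{1,\dots,n\}$ stores one symbol $c_j$ from the same alphabet, which may be any function of the objects. A set $R$ of servers is a *recovery set* for object $i$ if $f_i$ is a function of $c_R=(c_j)_{j\in R}$.

A code is *linear* if the alphabet is a field $\mathbb F$ and $c_j=\langle g_j,f\rangle$ for some $g_j\in\mathbb F^k$. Then $R$ recovers object $i$ exactly when $\{g_j\}_{j\in R}$ spans the unit vector $e_i$. Throughout, linear means scalar linear in this sense. The code need not be systematic. Under *replication*, each server stores one of the objects.

A server is *dedicated* to object $i$ if it recovers that object by itself. Since $c_j$ takes at most $q$ values, it is then a bijective function of $f_i$. In particular, a server is dedicated to at most one object.

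**Content Access Model:** A policy sends copies of requests to servers. A copy that finishes service at server $j$ delivers $c_j$ to its own request only. A request departs as soon as the servers that have delivered to it form a recovery set.

The policy may be centralized and randomized. It may issue, preempt, resume and cancel copies at no cost, and may share a server among copies. It starts finitely many copies in any bounded interval. It is *non-anticipative*: it does not know future arrivals, and it learns about a service time only by serving the copy.

**Request Arrival and Service Models:** Requests for object $i$ arrive as a Poisson process of rate $\lambda_i=p_i\lambda>0$, where $\sum_i p_i=1$. These processes are independent. Until Section VII, service times are independent and exponential, with rate $\mu_j$ at server $j$. Equivalently, server $j$ has a Poisson clock of rate $\mu_j$, and at each *tick* it delivers its symbol to at most one request. The cumulative service rate is $C=\sum_j\mu_j$.

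A policy is *stable* if it has a steady state in which the mean number of requests is finite. By steady state we mean that arrivals, service completions and decisions are jointly stationary. All quantities below refer to this state.

**Notation:** $T_i$ is the download time of a request for object $i$, and $\mathbb E[T]=\sum_i p_i\mathbb E[T_i]$. By Little's law, the mean number of such requests in the system is $L_i=\lambda_i\mathbb E[T_i]$. The total rate of the servers dedicated to object $i$ is $m_i$. For a set $A$ of objects, $\lambda_A=\sum_{i\in A}\lambda_i$, and similarly for other additive quantities.

## III. Download Time Under Low-Traffic Regime

A request can do no better than to receive every tick after its arrival, as it does under FJ access in low traffic. The next bound uses only this fact, so it is valid at every load.

**Theorem 1.** *For every code, every stable policy and every set $J$ of objects,*
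$$\sum_{i\in J}\frac1{\mathbb E[T_i]}\le 2\Big(C-\sum_{i\notin J}m_i\Big).$$

*Proof.* Let $R_s$ be the set of servers that tick in $(0,s]$, and let $\varphi_i(s)$ be the probability that $R_s$ recovers object $i$. Then $\mathrm P\{T_i\le s\}\le\varphi_i(s)$.

Take the objects to be independent and uniform, and measure entropy in base $q$. For a set $A$ of objects, let $H_A(s)$ be the average of $H(c_R\mid f_A)$ over $R=R_s$. Then $H_A(0)=0$, and $H_A'(s)$ is the average over $R=R_s$ of
$$\sum_j\mu_j\,H(c_j\mid c_R,f_A).$$
This sum does not increase as $R$ grows, and it is at most $C-\sum_{i\in A}m_i$. Hence $H_A(s)/s$ is non-increasing and has the same upper bound. For $i\notin A$, the mutual information $I(c_R;f_i\mid f_A)$ equals one whenever $R$ recovers object $i$. Thus
$$H_A(s)\ge \varphi_i(s)+H_{A\cup\{i\}}(s).$$

Choose any times $s_i>0$ for $i\in J$. Label these objects $1,\dots,r$ so that $s_1\le\dots\le s_r$, and put $s_{r+1}=s_r$ and $A_i=J^c\cup\{1,\dots,i\}$. Then
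$$\frac{H_{A_{i-1}}(s_i)}{s_i}\ge\frac{\varphi_i(s_i)}{s_i}+\frac{H_{A_i}(s_{i+1})}{s_{i+1}}.$$
Sum over $i$, and take the supremum over the times. With $a_i=\sup_{s>0}\varphi_i(s)/s$, this gives $\sum_{i\in J}a_i\le C-\sum_{i\notin J}m_i$. Finally,
$$\mathbb E[T_i]\ge\int_0^\infty(1-a_is)^+\,ds=\frac1{2a_i}.\qquad\blacksquare$$

**Remark 1.** Coding does give some gain. Consider the code $[a,a,b,b,a+b]$ (cf. [12]), with unit-rate servers and equal popularities. Serve one request at a time, using all servers. As $\lambda\to0$, the mean download time of each object tends to
$$\int_0^\infty e^{-2s}\big(e^{-s}+e^{-2s}-e^{-3s}\big)\,ds=\frac{23}{60}.$$
The best replication scheme on five servers gives $25/60$. Thus the constants in Theorems 1–3 cannot be replaced by one.

## IV. Download Time Under Queuing Regime

### A. Bounds on Download Time

We first fix only the cumulative service rate, as in the comparisons of [1].

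**Theorem 2.** *With exponential service times, every code and every stable policy satisfy*
$$\sum_{i=1}^k\frac1{\mathbb E[T_i]}\le6\,(C-\lambda).$$

Given any coded system, store object $i$ uncoded on one server of rate $\lambda_i+1/(6\mathbb E[T_i])$. By the theorem, these rates sum to at most $C$. Each server is an M/M/1 queue with mean download time $6\mathbb E[T_i]$.

**Corollary 1.** *Fix the request rates and $C>\lambda$. The infimum of $\mathbb E[T]$ over all code lengths, codes, exponential service rates summing to $C$, and stable policies lies between $T_0/6$ and $T_0$, where*
$$T_0=\frac{\big(\sum_i\sqrt{p_i}\big)^2}{C-\lambda}.$$

*Proof.* By Cauchy–Schwarz, $(\sum_i\sqrt{p_i})^2\le\mathbb E[T]\sum_i1/\mathbb E[T_i]$, which gives the lower bound. Uncoded storage attains $T_0$ when the spare rate is divided in proportion to $\sqrt{p_i}$. This is Kleinrock's capacity assignment [14]. $\blacksquare$

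Now let all $n$ servers have rate $\mu$. An object with $n_i$ replicas under FJ access forms an M/M/1 queue with service rate $n_i\mu$. The best such scheme therefore has mean download time
$$T_{\rm rep}=\min\Big\{\sum_{i=1}^k\frac{p_i}{n_i\mu-\lambda_i}\ :\ n_i\in\mathbb Z,\ \ n_i\mu>\lambda_i,\ \ \sum_i n_i\le n\Big\},$$
with $T_{\rm rep}=\infty$ if no allocation is feasible. The following is our main result.

**Theorem 3.** *On $n$ identical exponential servers, every linear code and every stable policy satisfy $T_{\rm rep}\le84\,\mathbb E[T]$. Hence, for all $n$, $k$, $\mu$ and request rates, the optimal mean download time over linear codes and stable policies lies between $T_{\rm rep}/84$ and $T_{\rm rep}$.*

The *service rate region* of a code [8] consists of the rate vectors that can be split among recovery sets so that no server receives a rate above $\mu$.

**Corollary 2.** *Let all $\lambda_i$ be positive. Some linear code on $n$ exponential servers of rate $\mu$ has a stable policy if and only if $\sum_i(\lfloor\lambda_i/\mu\rfloor+1)\le n$. Some linear code on these servers has $(\lambda_i)$ in its service rate region if and only if $\sum_i\lceil\lambda_i/\mu\rceil\le n$.*

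*Proof.* Replication gives sufficiency in both statements. The first condition is necessary because Theorem 3 makes $T_{\rm rep}$ finite. For the second, scale the rates by $1-\varepsilon$ and route requests at random to minimal recovery sets according to a feasible split. Every server is then a stable M/M/1 queue. Apply the first statement and let $\varepsilon\to0$. $\blacksquare$

Theorems 2 and 3 are proved in Section VI.

### B. Role of the Assumptions

**Remark 2.** Theorem 3 fails for array codes, although Theorem 2 holds for them. Take six unit-rate servers and five objects, each consisting of two halves. Servers 1–3 store $a'$, $a''$ and $a'+a''$, and servers 4–6 store $b'$, $b''$ and $b'+b''$. For $j=1,2,3$, the remaining space on servers $j$ and $j+3$ holds the halves of one more object.

Let $a$ and $b$ have request rate $1.2$, and let the other objects have rate $0.1$. Send each request for $a$ or $b$ to two of its three servers at random. Every server then has load $0.9$. Replication needs seven servers to be stable.

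For arbitrary codes on identical servers, rounding up the rates given after Theorem 2 yields a factor of six with at most $n+k-1$ servers.

**Remark 3.** The replication layout must depend on the demand. A binary Simplex code can serve any one object at rates approaching $(n+1)\mu/2$, whereas every fixed replication layout limits some object to $n\mu/k$. Our results also impose no fault-tolerance requirement.

## V. Variants of the Storage System

### A. Contracted Systems

We extend linear codes by allowing linearly dependent objects. A *configuration* consists of a finite-dimensional vector space $V$, unit-rate servers labeled by nonzero vectors that span $V$, objects labeled by nonzero vectors of $V$, and a stable policy. A request departs once the vectors delivered to it span the vector of its object. A stable linear code is a configuration after any servers storing zero are removed.

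To *contract* a subspace $W$, discard the servers and objects whose vectors lie in $W$, and replace the other vectors by their images in $V/W$. Continue to run the original policy, but count a request as departed once the images of its delivered vectors span the image of its object. Later deliveries to that request are treated as unused ticks.

The resulting policy is stationary and non-anticipative, and no request departs later than before. Hence contraction produces a configuration and does not increase any mean queue length. In the same way, we may discard any object by ignoring its requests.

A *line* is a one-dimensional subspace that contains a server or an object. We also write $\ell$ for the set of objects on line $\ell$. After a contraction, the objects on each new line are a union of such sets.

### B. Direct and Indirect Departures

We treat two settings together. In an arbitrary code, each object is a *class*, with its dedicated servers. In a configuration, each line is a class, and its dedicated servers are the servers on that line. In both settings, a single symbol can complete a request only if it comes from a server dedicated to the request's class.

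A departure is *indirect* if it is caused by a delivery from any other server. Such a request has received at least two symbols. For a class $c$, let $\lambda_c$ be its arrival rate, $m_c$ the total rate of its dedicated servers, $Q_c$ its number of requests, and $u_c$ its rate of indirect departures. Define
$$x_c=m_c-\lambda_c,\qquad v_c=x_c+u_c,\qquad b_c=u_c+v_c .$$
In a configuration, $C$ and $\lambda$ refer to its own servers and objects.

**Lemma 1.** $\sum_cu_c\le C-\lambda$.

*Proof.* Consider the requests that arrive and depart during $(0,\tau]$. Each receives at least one symbol in this interval, and each indirect one receives at least two. Every other departure in the interval belongs to a request present at time zero. Hence
$$\Big(\lambda+\sum_cu_c\Big)\tau-2\sum_c\mathbb E[Q_c]\le C\tau.$$
Divide by $\tau$ and let $\tau\to\infty$. $\blacksquare$

**Lemma 2.** *Every class has $v_c\ge0$ and satisfies:*

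*(a) $\lambda_c\le(2\mathbb E[Q_c]+1)\,b_c$;*

*(b) if $u_c\le\lambda_c/2$, then $\lambda_c\le2\,\mathbb E[Q_c]\,b_c$.*

*Proof.* We may assume $\lambda_c>0$, and we drop the subscript. For integers $y\ge0$, let $F_y=\mathrm P\{Q\le y\}$ and $G_y=1-F_y$.

Transitions from $y$ to $y+1$ occur at rate $\lambda\mathrm P\{Q=y\}$. By stationarity, so do transitions from $y+1$ to $y$. Dedicated servers cause the latter at a rate of at most $m\mathrm P\{Q=y+1\}$. Summing over all levels from $y$ upward gives
$$\lambda\mathrm P\{Q\ge y\}\le mG_y+u.$$
At $y=0$ this implies $v\ge0$. Subtracting $\lambda G_y$ gives
$$\lambda\,\mathrm P\{Q=y\}\le uF_y+vG_y.\tag{1}$$

For (a), add to $Q$ an independent uniform variable on $(0,1)$. By (1), the sum has density at most $b/\lambda$. Its mean $\mathbb E[Q]+1/2$ is therefore at least $\lambda/(2b)$.

For (b), let $Y$ be the least integer with $F_Y\ge1/2$. Then $F_y\le G_y$ for $y<Y$, and $F_Y=G_Y+(2F_Y-1)$. Sum (1) over $0\le y\le Y$, and use $\sum_{y\ge0}G_y=\mathbb E[Q]$:
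$$\lambda F_Y\le b\,\mathbb E[Q]+u(2F_Y-1)\le b\,\mathbb E[Q]+\lambda F_Y-\lambda/2.\qquad\blacksquare$$

In a configuration, every server lies on a line, so $\sum_\ell x_\ell=C-\lambda$. Since $b_\ell=x_\ell+2u_\ell$, Lemma 1 gives
$$\sum_\ell b_\ell\le3\sum_\ell x_\ell.\tag{2}$$

### C. Fractional Replication

Let $\mu=1$. The smallest spare rate that stable replication can give object $i$ is
$$\delta_i=\lfloor\lambda_i\rfloor+1-\lambda_i\in(0,1].$$
Let $h_i$ be the decreasing function on $[\delta_i,\infty)$ that linearly interpolates $1/\xi$ between the points $\delta_i,\delta_i+1,\delta_i+2,\dots$. Directly from this definition,
$$h_i(1-d)=\frac{2\delta_i+d}{\delta_i(1+\delta_i)}\le2+\frac d{\delta_i}\qquad(0\le d\le1-\delta_i),\tag{3}$$
$$h_i(\xi)\le2\quad\text{and}\quad(\xi-1)h_i(\xi)\le1\qquad(\xi\ge1).\tag{4}$$

An *allocation* assigns a number $\xi_i\ge\delta_i$ to each object. Its *size* is $\sum_i(\lambda_i+\xi_i)$, and its *cost* is $\sum_i\lambda_ih_i(\xi_i)$.

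**Lemma 3.** *If an allocation has size at most an integer $n$, there are integers $n_i>\lambda_i$ with $\sum_in_i\le n$ such that $\sum_i\lambda_i/(n_i-\lambda_i)$ is at most its cost.*

*Proof.* We use systematic rounding. Let $t_i=\sum_{j\le i}(\lambda_j+\xi_j)$, take $\theta$ uniform on $[0,1)$, and put
$$n_i=\lfloor t_i+\theta\rfloor-\lfloor t_{i-1}+\theta\rfloor.$$
Then $\sum_in_i\le n$. Each $n_i$ is the floor or the ceiling of $\lambda_i+\xi_i$, and has mean $\lambda_i+\xi_i$. Thus $n_i>\lambda_i$ and $\mathbb E[1/(n_i-\lambda_i)]=h_i(\xi_i)$. Some value of $\theta$ does at least as well as the average. $\blacksquare$

The next lemma separates $w$ objects that share a pool of servers, using $w-1$ additional servers.

**Lemma 4.** *Let $A$ be a set of $w\ge0$ objects, and let $m$ be an integer with $x=m-\lambda_A>0$. Then $A$ has an allocation of size at most $m-1+w$ and cost at most $\lambda_A(2+1/x)$.*

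*Proof.* If $x\ge1$, which includes the case $w=0$, take every $\xi_i=1$. Otherwise take $\xi_i=1-d_i$, where
$$d_i=\min\{\delta_i/x,\ 1-\delta_i\}.$$
This choice is modeled on Gomory's mixed-integer cut [15]. The cost bound follows from (3). The size bound is equivalent to $\sum_id_i\ge1-x$.

Let $A_1$ consist of the objects with $d_i=\delta_i/x$, and let $A_2=A\setminus A_1$. Since $\delta_i\equiv-\lambda_i\pmod1$, the number
$$\sum_{i\in A_1}\delta_i-\sum_{i\in A_2}(1-\delta_i)$$
is congruent to $x$ modulo one. If it is at least $x$, then $\sum_{A_1}d_i\ge1$. Otherwise it is at most $x-1$, and $\sum_{A_2}d_i\ge1-x$. $\blacksquare$

## VI. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $J=\{i:u_i>\lambda_i/2\}$. For $i\notin J$, Lemma 2(b) gives $1/\mathbb E[T_i]\le2b_i$. For $i\in J$, we have $m_i=\lambda_i-u_i+v_i\le b_i$. Theorem 1 therefore gives
$$\sum_{i\in J}\frac1{\mathbb E[T_i]}\le2\Big(C-\sum_{i=1}^km_i+\sum_{i\in J}b_i\Big).$$
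Add the two bounds, substitute $b_i=m_i-\lambda_i+2u_i$, and apply Lemma 1:
$$\sum_{i=1}^k\frac1{\mathbb E[T_i]}\le2\Big(C-\lambda+2\sum_iu_i\Big)\le6(C-\lambda).\qquad\blacksquare$$

We turn to linear codes and set $\mu=1$. Let $L_i$ be the mean queue lengths in the original system, and put
$$\omega_i=2L_i+1.$$
These weights stay fixed under contraction. In any configuration obtained from the original system, define
$$z_\ell=\frac{\lambda_\ell}{3\omega_\ell},$$
with $z_\ell=0$ on a line without objects. Lemma 2(a) gives $3z_\ell\le b_\ell$. Hence, by (2),
$$\sum_\ell z_\ell\le\sum_\ell x_\ell.\tag{5}$$

Call a line *good* if $x_\ell\ge z_\ell$. A good line has $x_\ell>0$, because either $z_\ell>0$ or the line contains servers and no objects.

Lemma 4 can convert a good line to replication. However, its cost bound includes the term $2\lambda_\ell$, which is too large if the objects are downloaded much faster than one service time. We therefore protect such objects from being merged with one another.

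**Lemma 5.** *Consider a configuration obtained from the original system, with space $V$, $n$ servers and object set $I$. Let $P\subseteq I$ be a linearly independent set of objects, called protected. Suppose that every line satisfies*
$$\lambda_{\ell\setminus P}\le3\,\omega_{\ell\setminus P}.\tag{6}$$
*Then $I$ has an allocation of size at most $n-\dim V+|I|$ and cost at most $9\omega_I$.*

*Proof.* We use induction on $\dim V$. In dimension zero there are no servers or objects.

Each line contains at most one protected object. Remove from $P$ every object whose line has $z_\ell\le1$. This preserves (6), and every line that still has a protected object now has $z_\ell>1$. Let $U$ be the span of $P$.

We will choose a nonzero subspace $W$. Write $n_W$ for the number of servers in $W$, and $I_W$ for the set of objects in $W$. We will give $I_W$ an allocation with
$$\text{size}\le n_W-\dim W+|I_W|,\qquad\text{cost}\le9\omega_{I_W}.\tag{7}$$
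We will also check that the hypotheses hold after contracting $W$. Adding (7) to the bounds given by induction then proves the lemma.

*Case 1: some good line $\ell$ is not contained in $U$.* Take $W=\ell$. This line has no protected object, so $\lambda_\ell\le3\omega_\ell$ by (6). Since it is good, $\lambda_\ell/x_\ell\le3\omega_\ell$. Lemma 4 with $m=m_\ell$ now gives (7).

The set $P$ remains independent after contraction, since $\ell\cap U=\{0\}$. Condition (6) is additive, so it holds on the merged lines.

*Case 2: no line outside $U$ is good.* Then $x_\ell<z_\ell$ on every line outside $U$. There is at least one line, so (5) forces $U\ne\{0\}$. It also gives
$$\sum_{\ell\subseteq U}z_\ell\le\sum_{\ell\subseteq U}x_\ell=n_U-\lambda_{I_U}.$$
Take $W=U$. Give each protected object $\xi_i=z_\ell$, where $\ell$ is its line. Give every other object in $U$ the value $\xi_i=1$. Since $|P|=\dim U$, the size is at most
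$$\lambda_{I_U}+\sum_{\ell\subseteq U}z_\ell+|I_U|-|P|\le n_U-\dim U+|I_U|.$$

By (4) and (6), a line in $U$ without a protected object costs at most $2\lambda_\ell\le6\omega_\ell$. On a line with protected object $i$, write $h=h_i(z_\ell)$. By (4) and (6), the cost of this line is at most
$$\lambda_ih+2\lambda_{\ell\setminus P}=\lambda_\ell h+(2-h)\lambda_{\ell\setminus P}\le3\omega_\ell\big(z_\ell h+2-h\big)\le9\omega_\ell.$$
This proves (7). No protected object survives the contraction of $U$, and by additivity (6) holds in the quotient with $P=\emptyset$. $\blacksquare$

For a linear code, taking all objects as protected gives an allocation of size at most $n$ and cost at most $18\sum_iL_i+9k$. It remains to remove the term $9k$.

*Proof of Theorem 3.* Rescale time so that $\mu=1$, and write $y_i=1/\mathbb E[T_i]$. We seek integers $n_i>\lambda_i$ with $\sum_in_i\le n$ and
$$\sum_i\frac{\lambda_i}{n_i-\lambda_i}\le84\sum_iL_i.$$

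Call object $i$ *cold* if $\lambda_i\le1-y_i/84$. Give each cold object one server. It then contributes $\lambda_i/(1-\lambda_i)\le84L_i$. Let $I$ be the set of the other objects, and let $k'=|I|$. The server vectors span $\mathbb F^k$, so $n\ge k$, and we are done if $k'=0$.

Otherwise, extend $\{e_i:i\in I\}$ to a basis using $k-k'$ server vectors. Discard the cold objects, and contract the span of these server vectors. The objects in $I$ form a basis of the quotient. We thus obtain a linear code for $I$, with a stable policy, on $n'\le n-(k-k')$ servers. It suffices to replicate $I$ on $n'$ servers.

Put $\Delta=n'-\lambda_I$. Contraction does not increase download times, so Theorem 2 gives
$$\sum_{i\in I}y_i\le6\Delta.\tag{8}$$

*Suppose $k'\le13\Delta/14$.* Take $n_i=\lceil\lambda_i+y_i/84\rceil$ for $i\in I$. Each object contributes at most $84L_i$. By (8), the number of servers used is at most $\lambda_I+\Delta/14+k'\le n'$.

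*Suppose $k'>13\Delta/14$.* Then (8) gives $\sum_{i\in I}y_i<84k'/13$. An object that is not cold satisfies $L_i=\lambda_i/y_i>1/y_i-1/84$. By Cauchy–Schwarz,
$$L_I>\frac{(k')^2}{\sum_{i\in I}y_i}-\frac{k'}{84}>\frac{k'}7.$$
Apply Lemma 5 with $P=I$, for which (6) is trivial. It gives an allocation of size at most $n'$ and cost at most
$$18L_I+9k'\le81L_I.$$
Lemma 3 turns this allocation into the required integers. $\blacksquare$

## VII. Download Time With Non-Exponential Service

Let the servers be identical, with i.i.d. service times distributed as $S$, where $0<\mathbb E[S]<\infty$. We assume that $S$ is *new better than used in expectation* (NBUE):
$$\mathbb E[(S-a)^+]\le\mathbb E[S]\,\mathrm P\{S>a\}\qquad\text{for all }a\ge0.$$
This class includes deterministic, Erlang and shifted exponential service times. Forking can now waste work. We therefore operate replication with one first-come first-served (FCFS) queue per object, in which each request is served by a single server.

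**Theorem 4.** *Consider any linear code and stable policy on $n$ identical servers with NBUE service times. Some replication scheme on the same servers, with one FCFS queue per object, has mean download time at most*
$$89\,\mathbb E[T]+37\,\mathbb E[S].$$

If $S\ge D>0$, as for a shifted exponential, then $T\ge D$. Replication is then within a factor of $89+37\,\mathbb E[S]/D$, for all $n$, $k$ and request rates.

*Proof.* Normalize $\mathbb E[S]=1$. Configurations, contractions and the quantities of Section V-B are defined as before.

*Step 1: the output of a server.* Condition on the system at time zero and on all arrivals in $(0,\tau]$. We claim that the expected number of copies that a given server both starts and completes in this interval is at most $\tau$.

Consider the $r$th copy started there after time zero, with service time $S_r$. Fix all other service times and the policy's randomness. Let $a$ be the service this copy would receive by time $\tau$ if it never completed, with $a=0$ if it is not started. By non-anticipation, $a$ does not depend on $S_r$. The copy receives service $\min\{S_r,a\}$, and it completes only if $S_r\le a$. The NBUE property says that
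$$\mathrm P\{S_r\le a\}\le\mathbb E[\min\{S_r,a\}].$$
The server gives at most $\tau$ units of service in total, so summing over $r$ proves the claim. The proof of Lemma 1 counts only such copies. Hence Lemma 1 and (2) remain valid.

*Step 2: a replacement for Lemma 2.* Fix a line $\ell$ that contains objects, and let $A$ be its number of arrivals in $(0,\tau]$. Each of these requests is still present at time $\tau$, has departed indirectly, or has completed a copy at a server on $\ell$. Given $A$, Step 1 bounds the expected size of the last group by $m_\ell\tau$. Therefore
$$L_\ell+u_\ell\tau\ge\mathbb E[(A-m_\ell\tau)^+].$$
The right side is at least $-x_\ell\tau$, so letting $\tau\to\infty$ gives $v_\ell\ge0$. It follows that $u_\ell+x_\ell^+\le b_\ell$, and hence
$$L_\ell+b_\ell\tau\ge\mathbb E[(A-\lambda_\ell\tau)^+].$$
Choose $\tau=M/\lambda_\ell$, where $M=\lceil(2eL_\ell)^2\rceil$. By Stirling's bound, the right side is $Me^{-M}M^M/M!\ge\sqrt M/e$. Since $L_\ell\le\sqrt M/(2e)$, we obtain
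$$\lambda_\ell\le2e\sqrt M\,b_\ell\le2e(2eL_\ell+1)\,b_\ell.\tag{9}$$

*Step 3: the allocation.* By (2), every configuration of positive dimension has a line with $b_\ell\le3x_\ell$. This line has $x_\ell>0$, either by (9) or because it has servers and no objects. In particular, $m_\ell\ge1$.

If $\lambda_\ell<1/2$, then $\lambda_\ell/x_\ell\le2\lambda_\ell$. Otherwise (9) gives
$$\lambda_\ell/x_\ell\le12e^2L_\ell+6e\le89L_\ell+33\lambda_\ell.$$
In either case, Lemma 4 gives the $w$ objects on this line an allocation of size at most $m_\ell-1+w$ and cost at most $89L_\ell+35\lambda_\ell$.

Contract the line and repeat. There are exactly $k$ steps, and each server and object is removed at most once. The total size is thus at most $n-k+k=n$. By Lemma 3, there are integers $n_i>\lambda_i$ with $\sum_in_i\le n$ and
$$\sum_i\frac{p_i}{n_i-\lambda_i}\le89\,\mathbb E[T]+35.\tag{10}$$

*Step 4: the replicated queues.* Object $i$ now has an M/G/$n_i$ queue, to which we apply a standard workload argument. Integrating the NBUE inequality gives $\mathbb E[S^2]\le2$. A stable FCFS multiserver queue with a finite second moment of service time has finite mean waiting time [16]. Its stationary workload $Z$ therefore has finite mean.

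Let $B$ be the number of busy servers, so that $\mathbb E[B]=\lambda_i$. Rate conservation for $Z^2$ gives $2\mathbb E[ZB]=\lambda_i(2\mathbb E[Z]+\mathbb E[S^2])$. Hence
$$(n_i-\lambda_i)\,\mathbb E[Z]\le\lambda_i+\mathbb E[Z(n_i-B)].$$
When $B<n_i$, no request waits, and by the NBUE property each request in service has mean residual service at most one. Together with Jensen's inequality, this gives
$$\mathbb E[Z(n_i-B)]\le\mathbb E[B(n_i-B)]\le\lambda_i(n_i-\lambda_i).$$
Thus $\mathbb E[Z]\le\lambda_i/(n_i-\lambda_i)+\lambda_i$. The mean number of waiting requests is at most $\mathbb E[Z]$, and the mean number in service is $\lambda_i$. By Little's law, the mean download time of object $i$ is at most $1/(n_i-\lambda_i)+2$. Combining this with (10) completes the proof. $\blacksquare$

## VIII. Conclusions and Future Directions

We asked how far download time can be reduced by choosing the code and the access policy together. For known Poisson demand and identical exponential servers that each store one symbol, replication with FJ access is within an absolute constant of every linear code under every stable policy. If the service rate can be divided freely, uncoded storage is within a factor of six of every code. Within this model, the case for linear availability codes therefore rests on uncertain demand, fault tolerance and constant-factor gains.

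We have not determined the best constants. Remark 1 places them in $[24/23,\,6]$ for Theorem 2 and in $[25/23,\,84]$ for Theorem 3. It is also open whether the additive term in Theorem 4 can be removed. Finally, Remark 2 shows that array codes can overcome the indivisibility of servers. Their optimal download time on a fixed set of identical servers remains to be found.
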